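# Lower Bounds for Sparse Eigenvalue Problems with a Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of a $p\times p$ matrix must be read to recover a $\bar k$-sparse dominant eigenvector, given a starting vector with overlap $u$ and a relative eigengap $1/\kappa$. We prove that every adaptive randomized algorithm must read
$$p\,\min(p,\ \kappa\bar k/u^2)\,\bar k^{-o(1)}$$
entries, even without noise and even when the start is a coordinate vector. The bound is unconditional and nearly attained. At constant gap, it shows that the truncated power method of Yuan and Zhang is nearly optimal among all algorithms, and that their initialization condition cannot be substantially weakened. Once $\kappa/u^2$ and $p/\bar k$ exceed a subpolynomial threshold, the bound also holds for estimating the sparse eigenvalue alone. For that problem a subpolynomial loss is unavoidable.

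## 1 Introduction

Let $A$ be a $p\times p$ positive semidefinite matrix whose dominant eigenvector $\bar x$ has at most $\bar k$ nonzero entries. Then $\bar x$ solves
$$\lambda_{\max}(A,\bar k)=\max\{x^\top Ax:\ \|x\|=1,\ \|x\|_0\le \bar k\}.\tag{1.1}$$
The truncated power method (TPower) of Yuan and Zhang (2011) repeatedly multiplies by $A$ and keeps the $k$ largest entries, so that one step reads only $k$ columns. Suppose that the start has overlap $u$ with $\bar x$ and that the relative eigengap is $1/\kappa$. Their Theorem 1 then requires
$$u\gtrsim \kappa\sqrt{\bar k/k},\tag{1.2}$$
even without noise.

This oversampling persists in later work. Hajłasz et al. (2026) take $k$ of order $\kappa^2\bar k/u^2$ and use $O(\kappa\ln(2/u))$ steps. Kumar et al. (2026) restart TPower from every coordinate vector, so that $u=\bar k^{-1/2}$, and take $k$ of order $\bar k^2$. Chandra et al. (2026) find that TPower is polynomially comparable to quantum ground state algorithms, except for a factor $\|\bar x\|_1^2\le\bar k$. One might hope to avoid the product $\bar k\cdot u^{-2}$ by randomization, for example through unbiased sparsification (Lim and Weare, 2017) or by rejecting false leads after a few samples.

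Existing lower bounds address other questions. Berthet and Rigollet (2013) give conditional lower bounds on the sample size, and Simchowitz et al. (2018) count products with dense vectors. Query lower bounds are known for matrices with bounded entries (Bhattacharjee et al., 2026), functions of sparse matrices (Montanaro and Shao, 2024), and eigenvector sampling (Chakrabarti et al., 2026; Hamoudi et al., 2026). To our knowledge, none of them shows that the costs of sparsity and of weak overlap multiply.

We prove that they do, for all randomized algorithms, and that the inverse gap and the dimension multiply them further. The main ingredient is a pair of distributions on matrices of order about $\bar k$. One has an exact null vector correlated with a known vector, and the other is well conditioned. Yet distinguishing them takes $\bar k^{1-o(1)}$ columns.

The idea of hiding a correlation behind several incoherent rotations comes from Forrelation (Aaronson and Ambainis, 2015; Tal, 2020; Bansal and Sinha, 2021; Sherstov et al., 2021). We also need a constant eigengap and an exactly sparse eigenvector. We therefore place the rotations on an expander of large girth and use a signing of its edges, in the sense of Bilu and Linial (2006). Indistinguishability follows from decay of correlations in the posterior distribution.

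### 1.1 Notation

Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $[x]_i$ is an entry of $x$, and $e_i$ is a coordinate vector. The restricted perturbation error $\rho(E,s)$ is the largest norm of a principal submatrix of $E$ of order at most $s$. We write $M[x]=x^\top Mx$. Throughout,
$$L=\sqrt{\ln\bar k\,\ln\ln\bar k}.$$
Implicit constants are absolute, and $o(1)$ refers to $\bar k\to\infty$.

### 1.2 Paper Organization

Section 2 constructs the hard matrices. Section 3 states the lower bound and two complementary upper bounds. Section 4 draws consequences for sparse iterations, and Section 5 concludes. The proofs are in the appendices.

## 2 Hard Instances

Our matrix consists of many blocks, all coupled to the first coordinate. Exactly one block carries the eigenvector, and each of the others is expensive to rule out. We take $\bar k$ sufficiently large and begin with a single block.

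Let $R=\lceil(\ln\bar k)/L\rceil$. We use a $D$-regular graph $G$ on $N$ vertices, with adjacency matrix $W$, such that
$$\ln^2\bar k\le D\le3\ln^2\bar k,\qquad N=e^{O(L)},\qquad \operatorname{girth}(G)\ge2R+4,\qquad\lambda_2(W)\le2\sqrt D.\tag{2.1}$$
Such graphs exist. For primes $a,b\equiv1\pmod4$ with $b>a^2$, Lubotzky et al. (1988) construct an $(a+1)$-regular graph on at most $b^3$ vertices, with girth at least $2\log_ab$ and second eigenvalue at most $2\sqrt a$. Take $a\in[\ln^2\bar k,2\ln^2\bar k]$ and $b\in[a^{R+2},2a^{R+2}]$.

Orient the edges arbitrarily, choose a root vertex $o$, and set
$$n=\lfloor\bar k/(2ND)\rfloor,\qquad q=\lfloor ne^{-20L}\rfloor,\qquad u_0=0.9/\sqrt{2ND}.$$
For each vertex $v$ and each edge $\ell$ at $v$, fix an $n\times n$ orthogonal matrix $O_{v\ell}$, to be chosen in Lemma 2. A *port* is a triple $(v,\ell,i)$ with $1\le i\le n$. Define an isometry $U:(\mathbb R^n)^N\to\mathbb R^{nND}$ by
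$$[Ux]_{(v,\ell,i)}=D^{-1/2}[O_{v\ell}x_v]_i.$$
For an edge $\ell=(v,v')$, the *site* $f=(\ell,i)$ is the pair of ports $(v,\ell,i)$ and $(v',\ell,i)$. If $y$ is indexed by ports, then $y_f\in\mathbb R^2$ is its restriction to $f$.

**Definition 1.** Given nonzero vectors $d_f\in\mathbb R^2$, one for each site, the *block* $M_d$ is the matrix of the quadratic form
$$M_d[(y,w)]=\|y-UU^\top y\|^2+\sum_f\Big\|y_f-w_f\frac{d_f}{\|d_f\|}\Big\|^2 .$$

A block has order $3nND/2\le3\bar k/4$ and satisfies $0\preceq M_d\preceq3I$. Let $z=(U\iota,0)$, where $\iota_o=e_1$ and $\iota_v=0$ for $v\ne o$. This unit vector does not depend on the data $d$.

**Definition 2.** Given a sign $\theta_\ell$ for each edge, the distribution $P_\theta$ of the data is defined as follows. Draw independent vectors $g_v\sim\mathcal N(\mu_v,I_n)$, where $\mu_o=\sqrt{n/D}\,e_1$ and the other means are zero. Draw independent uniform signs $\sigma_f$. For $f=(\ell,i)$ with $\ell=(v,v')$, set
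$$d_f=\sigma_f\big([O_{v\ell}g_v]_i,\ \theta_\ell[O_{v'\ell}g_{v'}]_i\big).$$
We write $P_+$ when every $\theta_\ell$ equals $1$.

Under $P_+$, the block has the null vector
$$y=Ug,\qquad w_f=\sigma_f\|d_f\|/\sqrt D.\tag{2.2}$$
A suitable signing removes all small eigenvalues. However, a signing can be undone on any tree, so detecting it requires carrying information around a long cycle. If at most $q$ sites are read, each rotation on the cycle destroys most of that information.

We now join $m$ blocks with data $d^1,\dots,d^m$. Set
$$m=\Big\lfloor\frac{\kappa u_0^2}{756u^2}\Big\rfloor,\qquad\alpha=\frac{u_0}{1.2\,u\sqrt m}.$$
Reserve coordinate $1$, and give the $y$-variables of all blocks fixed coordinates. The remaining coordinates form the *pool*. Place the $w$-variables in the pool by a uniformly random injection. With $x^j$ denoting the part of $x\in\mathbb R^p$ in block $j$, define
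$$M[x]=\sum_{j=1}^mM_{d^j}[x^j]+\Big(\alpha[x]_1-\frac1{\sqrt m}\sum_{j=1}^mz^\top x^j\Big)^2+\|x_{\rm unused}\|^2,\qquad A=I-\frac M5.\tag{2.3}$$
The only entries that depend on the data or the placement lie between a port and the pool. Such an entry vanishes unless the pool coordinate is the variable $w_f$ of that port's site. In that case it is a function of $d_f$.

## 3 Complexity Analysis

An algorithm may read exact entries of $A$ adaptively, use randomness, and compute without limit. It knows $p,\bar k,\kappa$ and $u$. Its cost is the largest number of entries it reads.

**Assumption 1.** The matrix $A$ is positive semidefinite, with $\lambda_1(A)=1$ and $\lambda_2(A)\le1-1/\kappa$. Its unit dominant eigenvector satisfies $\|\bar x\|_0\le\bar k$ and $[\bar x]_1\ge u$.

Thus $e_1$ is a warm start. A *recovery algorithm* must return a unit vector $\hat x$ with $|\hat x^\top\bar x|\ge0.9$ whenever Assumption 1 holds. A *test* must accept matrices satisfying Assumption 1 and reject matrices with $0\preceq A\preceq(1-1/\kappa)I$. Both may fail with probability $1/3$ on each input. Any estimate of the value (1.1) with error below $1/(2\kappa)$ gives a test.

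**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $p\ge\bar k\ge C$, $\kappa\ge600$ and $0<u\le1/2$, and put*
$$\Lambda=\exp\big(C\sqrt{\ln\bar k\,\ln\ln\bar k}\big).$$

*(i) Every recovery algorithm has cost at least*
$$\max\Big\{\frac p\Lambda\min\Big(p,\frac{\kappa\bar k}{u^2}\Big),\ \ \frac pC\min(p,\kappa\bar k)\Big\}.$$

*(ii) If $\min(p/\bar k,\ \kappa/u^2)\ge\Lambda$, then every test has cost at least $(p/\Lambda)\min(p,\kappa\bar k/u^2)$.*

**Remark 1.** The hard instances have no noise. The theorem therefore applies to the model $A=\bar A+E$ of Yuan and Zhang under any upper bound on $\rho(E,s)$.

For constant $\kappa$, the known guarantee for TPower matches part (i) up to a factor $O(\Lambda\ln(2/u))$. To show that the dependence on $\kappa$ is also correct, we include an algorithm in the style of greedy selection (Shalev-Shwartz et al., 2010) and coordinate-wise power methods (Lei et al., 2016). Its role is only to certify tightness.

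> **Algorithm 1.** Start from a unit vector $x_0$. For $t=1,\dots,T=\lceil80\kappa\ln(4/u)\rceil$:
>
> 1. Set $r_t=Ax_{t-1}-A[x_{t-1}]\,x_{t-1}$, $\ \nu_t=u/(100\sqrt{\kappa\bar kt})$, $\ F=\emptyset$ and $\xi_t=0$.
> 2. While some $i$ has $|[r_t-\xi_t]_i|>\nu_t$, add $i$ to $F$ and let $\xi_t$ be the orthogonal projection of $r_t$ onto $\operatorname{span}(x_{t-1},\ e_j:j\in F)$.
> 3. Normalize $x_{t-1}+\xi_t/4$ to obtain $x_t$.

**Proposition 1.** *Let $A=\bar A+E$, with $\bar A,E$ symmetric, $\|\bar A\|\le1$ and $\lambda_1(\bar A)-\lambda_2(\bar A)\ge1/\kappa$, where $\kappa\ge1$. Let the top unit eigenvector $\bar x$ of $\bar A$ be $\bar k$-sparse, with $x_0^\top\bar x\ge u$. Put*
$$K=\lceil10^6\kappa\bar ku^{-2}\ln(4/u)\rceil,\qquad s=K+1+\bar k+\|x_0\|_0.$$
*If $\rho(E,s)\le u/(100\kappa)$, then $|x_T^\top\bar x|\ge0.9$. The algorithm reads at most $s$ columns and uses $O(ps)$ arithmetic operations.*

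Reading the whole matrix costs $p^2$. Hence the optimal cost of recovery is $p\min(p,\kappa\bar k/u^2)$, up to the factors $\Lambda$ and $O(\ln(4/u))$.

For testing, randomization does save a subpolynomial factor. The next bound adapts the sampling argument of Bravyi et al. (2021).

**Proposition 2.** *Let $T=\lceil\kappa\ln(3/u^2)\rceil$ and $k=\lceil2p\,(14T/(pu^4))^{1/T}\rceil$. There is a test that reads at most $kT$ columns.*

**Remark 2.** Take $\kappa=600$, $u=\exp(-\sqrt{\ln\bar k})$ and $p=\lceil\kappa\bar k/u^2\rceil$. This test then costs $p^2\exp(-\Omega(\sqrt{\ln\bar k}))$. Theorem 1(ii) is therefore false with any $\Lambda=\exp(o(\sqrt{\ln\bar k}))$, and our value of $\ln\Lambda$ is optimal there within a factor $O(\sqrt{\ln\ln\bar k})$.

## 4 Applications

### 4.1 Iterations with Sparse Vectors

Consider any recovery method that accesses $A$ through $T$ products with $k$-sparse vectors. It may use momentum, random sparsification and all of its earlier iterates. It reads at most $pkT$ entries. For $p\ge\kappa\bar k/u^2$, Theorem 1 gives
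$$kT\ge\frac{\kappa\bar k}{\Lambda u^2}\qquad\text{and}\qquad kT\ge\frac{\kappa\bar k}{C}.$$

If the method converges about as fast as the power method, with $T\le\kappa\bar k^{o(1)}$, then it needs
$$u\ge\bar k^{-o(1)}\sqrt{\bar k/k}.$$
The square root in (1.2) is thus necessary for every such method. The second inequality shows that $k=O(\bar k)$ forces $T=\Omega(\kappa)$, even when $u=1/2$. The $O(\sqrt\kappa)$ iteration count of the Lanczos method is unavailable at this sparsity.

### 4.2 Sparse PCA with One Known Variable

Suppose that we know a variable whose loading is at least $\bar k^{-1/2}$. For the spiked covariance $I+\bar x\bar x^\top$, its column alone determines $\bar x$. For a general covariance with a small constant gap and $p\ge\bar k^2$, Theorem 1 shows that $\bar k^{2-o(1)}$ columns are needed. This matches the cardinality used by Kumar et al. (2026), for any guarantee that covers every such starting variable. If $\bar k\le p\le\bar k^2$, then $p^{2-o(1)}$ entries must be read, and knowing the variable saves almost nothing.

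## 5 Conclusion and Future Work

We have determined the randomized query complexity of sparse eigenvector recovery from a warm start, up to a subpolynomial factor in $\bar k$ and a logarithm of $1/u$. In the cost of TPower, the dependence on dimension, sparsity and overlap is essentially optimal. The dependence on the inverse gap can be made linear and no better. We have not determined whether the subpolynomial loss is necessary for recovery, as it is for testing. Our matrices also have some dense columns, and the corresponding question for matrices with few nonzeros per column remains open here.

## Appendix A: Proof of Theorem 1

We use the following case of the matrix Bernstein inequality (Tropp, 2012).

**Lemma 1.** *Let $X_\ell$ be independent centered symmetric matrices of order at most $\bar k$, with $\|X_\ell\|\le1/D$ and $\sum_\ell\mathbb EX_\ell^2\preceq I/D$. For $0<t\le1$,*
$$\Pr\Big(\Big\|\sum_\ell X_\ell\Big\|\ge t\Big)\le2\bar k\,e^{-Dt^2/3}.$$

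Since $D\ge\ln^2\bar k$, such a sum has norm $o(1)$ with probability $1-o(1)$. The next lemma chooses the rotations and describes the spectrum of a block.

**Lemma 2.** *There are orthogonal matrices $O_{v\ell}$ and a signing $\theta^*$ with the following properties.*

*(a) For distinct edges $\ell,\ell'$ at $v$, every $q\times q$ submatrix of $O_{v\ell}O_{v\ell'}^\top$ has norm at most $e^{-9L}$.*

*(b) With $P_+$-probability at least $0.99$, all entries of $d$ have magnitude at most $\ln\bar k$.*

*(c) With $P_+$-probability at least $0.99$, $M_d$ has a unit null vector $\psi$ with $u_0\le\psi^\top z\le1.2u_0$, and its other eigenvalues are at least $1/35$.*

*(d) With $P_{\theta^*}$-probability at least $0.99$, $M_d\succeq I/35$.*

*Proof.* Let $W_\theta$ be the signed adjacency matrix. Lemma 1, applied to independent uniform edge signs, gives a signing with $\|W_{\theta^*}\|=o(D)$. Choose the $O_{v\ell}$ independently from Haar measure. By Markov's inequality, it suffices to show that each of the four events has probability $1-o(1)$ over the rotations and the data together.

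For a Haar matrix $O$ and fixed unit vectors $x,x'$,
$$\Pr(|x^\top Ox'|>t)\le2e^{-nt^2/2}.\tag{A.1}$$
Using $1/4$-nets of size $9^q$, we find that (a) fails with probability at most
$$2ND^2(9n)^{2q}\exp(-ne^{-18L}/8)=o(1).$$
With probability $1-o(1)$, uniformly in $v$,
$$\|g_v\|=(1+o(1))\sqrt n,\qquad[g_o]_1=(1+o(1))\sqrt{n/D}.$$
Condition on such a $g$. Then (b) follows from (A.1) and a union bound. The vector (2.2) has norm $\sqrt2\|g\|$, so after normalization its overlap with $z$ is $(1+o(1))/\sqrt{2ND}$, as required in (c).

It remains to bound the eigenvalues. For $x\in(\mathbb R^n)^N$, let
$$\Phi(x)=\sum_f\operatorname{dist}\big((Ux)_f,\ \mathbb Rd_f\big)^2=\frac1D\sum_\ell Y_\ell[x].$$
Here, for $\ell=(v,v')$, $a=O_{v\ell}g_v$ and $b=O_{v'\ell}g_{v'}$,
$$Y_\ell[x]=\sum_{i=1}^n\frac{\big(\theta_\ell b_i[O_{v\ell}x_v]_i-a_i[O_{v'\ell}x_{v'}]_i\big)^2}{a_i^2+b_i^2}.$$
The $Y_\ell$ are independent and satisfy $0\le Y_\ell[x]\le\|x_v\|^2+\|x_{v'}\|^2$. Lemma 1 therefore applies to $(Y_\ell-\mathbb EY_\ell)/D$.

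To compute the mean, write $x_v=t_vg_v/\sqrt n+x_v^\perp$ with $x_v^\perp\perp g_v$. Given $a$ and $b$, the vectors $O_{v\ell}x_v^\perp$ and $O_{v'\ell}x_{v'}^\perp$ are independent and uniform on spheres in $a^\perp$ and $b^\perp$. All cross terms vanish in expectation, so
$$\mathbb EY_\ell[x]=c_1\|x_v^\perp\|^2+c_2\|x_{v'}^\perp\|^2+c_3(t_v-\theta_\ell t_{v'})^2,$$
where
$$c_1=\mathbb E\frac{b_1^2}{a_1^2+b_1^2}+O(1/n),\qquad c_2=\mathbb E\frac{a_1^2}{a_1^2+b_1^2}+O(1/n),\qquad c_3=\mathbb E\frac{a_1^2b_1^2}{a_1^2+b_1^2}.$$
The pair $(a_1,b_1)$ has bounded fourth moments and tends in law to a standard Gaussian pair. Hence $(c_1,c_2,c_3)\to(1/2,1/2,1/4)$, uniformly in $\ell$. With probability $1-o(1)$, all $x$ therefore satisfy
$$\Phi(x)\ge\tfrac12\|x^\perp\|^2+\tfrac14t^\top(I-W_\theta/D)\,t-o(1)\|x\|^2.$$
For $\theta=\theta^*$, this gives $\Phi(x)\ge\|x\|^2/5$ for all $x$. For the positive signing, (2.1) gives the same bound on the hyperplane $\sum_vt_v=0$.

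Now take $(y,w)$ such that $x=U^\top y$ satisfies this bound. Write the two terms in Definition 1 as $\delta_1^2$ and $\delta_2^2$, with sum $\mathcal E$. The triangle inequality gives $\sqrt{\Phi(x)}\le\delta_1+\delta_2$ and $\|w\|\le\|y\|+\delta_2$. Consequently
$$\|x\|^2\le10\mathcal E,\qquad\|y\|^2\le11\mathcal E,\qquad\|w\|^2\le24\mathcal E.$$
Thus $\mathcal E\ge\|(y,w)\|^2/35$. This proves (d), and (c) follows by the Courant–Fischer theorem. ∎

Fix these rotations. The central lemma shows that a signing cannot be detected from $q$ sites.

**Lemma 3.** *For any signing $\theta$ and any adaptive procedure that reads at most $q$ of the vectors $d_f$, the transcripts under $P_+$ and $P_\theta$ are within total variation distance $0.02$.*

*Proof.* Fix a set $F$ of fewer than $q$ sites, values $d_F$ with entries bounded by $\ln\bar k$, and a site $f_*\notin F$. We will prove that
$$\operatorname{TV}\big(P_+(d_{f_*}\in\cdot\mid d_F),\ P_\theta(d_{f_*}\in\cdot\mid d_F)\big)\le\bar k^{-2}.\tag{A.2}$$
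This suffices. Once the procedure's random bits are fixed, conditioning on a transcript is the same as conditioning on the values it contains. By (A.2) and Lemma 2(b), the two runs can be coupled one answer at a time, with total failure probability at most $0.01+q\bar k^{-2}\le0.02$.

*Step 1: removing the nearby signs.* Let $\tau_v$ be vertex signs with $\tau_o=1$. Replacing $g_v$ by $\tau_vg_v$ preserves the law of $g$. It turns $d_f$ into
$$\sigma_f\tau_v\big([O_{v\ell}g_v]_i,\ \theta_\ell\tau_v\tau_{v'}[O_{v'\ell}g_{v'}]_i\big).$$
Since the $\sigma_f$ are independent and uniform, $P_\theta$ is unchanged when each $\theta_\ell$ is replaced by $\theta_\ell\tau_v\tau_{v'}$. The restriction $\tau_o=1$ is harmless, because $\tau$ and $-\tau$ give the same signing.

Let $v_*,v_*'$ be the endpoints of the edge of $f_*$. By the girth bound, the edges having an endpoint within distance $R$ of $v_*$ form a tree. We may therefore assume that $\theta_\ell=1$ on all these edges.

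*Step 2: the posterior of the signs.* Let $F_v$ consist of the sites of $F$ that have a port at $v$. The values $[O_{v\ell}g_v]_i$ at these ports are Gaussian, with some mean $\bar\mu_v$ and covariance $\Sigma_v$. Grouping the ports by edge and using Lemma 2(a) gives
$$\|\Sigma_v-I\|\le De^{-9L}.$$
The same bound holds with $f_*$ included. All the densities involved are thus positive and continuous, and the conditional laws are defined everywhere.

Given $d_F$ and $\sigma_F$, these port values equal $\Gamma_v\sigma_{F_v}$. Here $\Gamma_v$ is diagonal, has norm at most $\ln\bar k$, and depends on $\theta$ only through the edges at $v$. Put $\eta=e^{-8L}$. For large $\bar k$, the matrix $\Gamma_v(I-\Sigma_v^{-1})\Gamma_v$ has norm at most $\eta/2$. We can therefore define
$$S_v=\big(\Gamma_v(I-\Sigma_v^{-1})\Gamma_v+\tfrac\eta2I\big)^{1/2},\qquad\beta_v=\Gamma_v\Sigma_v^{-1}\bar\mu_v,$$
and $\|S_v\|\le\sqrt\eta$. Diagonal quadratic terms are constant on sign vectors, so Bayes' rule gives
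$$\Pr(\sigma_F\mid d_F)\ \propto\ \exp\sum_v\Big(\tfrac12\|S_v\sigma_{F_v}\|^2+\beta_v^\top\sigma_{F_v}\Big).$$

We apply the Hubbard–Stratonovich transformation, as in Bauerschmidt and Bodineau (2019). Given $\sigma_F$, draw independent vectors $\varphi_v\sim\mathcal N(S_v\sigma_{F_v},I)$, and set
$$H_f(\varphi)=\sum_{v:\,f\in F_v}[S_v\varphi_v+\beta_v]_f.$$
Given $\varphi$, the signs are independent with means $\tanh H_f(\varphi)$. The density of $\varphi$ is proportional to $e^{-V}$, where
$$V(\varphi)=\tfrac12\|\varphi\|^2-\sum_{f\in F}\ln\cosh H_f(\varphi),\qquad(1-2\eta)I\preceq\nabla^2V\preceq I.$$

*Step 3: decay of correlations.* Since $V$ is strongly convex with Lipschitz gradient, the Langevin diffusion
$$d\varphi_v=\big(-\varphi_v+S_v\tanh H_{F_v}(\varphi)\big)\,dt+\sqrt2\,dZ_v$$
converges in law to this density. Run the diffusions for $P_+$ and $P_\theta$ from zero with the same Brownian motion $Z$, and mark the second by primes. Their difference $\delta=\varphi-\varphi'$ satisfies
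$$\delta_v(t)=\int_0^te^{-(t-t')}\big(S_v\tanh H_{F_v}-S_v'\tanh H'_{F_v}\big)(t')\,dt'.\tag{A.3}$$
In particular, $\|\delta_v(t)\|\le2\sqrt{\eta q}\le\sqrt q$ for all $v$ and $t$.

Let $\epsilon_j$ be the supremum of $\|\delta_v(t)\|$ over all $t$ and all $v$ within distance $j$ of $v_*$. By Step 1, $(S_v,\beta_v)=(S_v',\beta_v')$ within distance $R$. Hence, for $v$ within distance $j\le R-1$,
$$\|H_{F_v}-H'_{F_v}\|\le\sqrt\eta\,(D+1)\,\epsilon_{j+1}.\tag{A.4}$$
As $\tanh$ is $1$-Lipschitz, (A.3) gives
$$\epsilon_j\le\eta(D+1)\epsilon_{j+1}\le e^{-7L}\epsilon_{j+1}.$$
It follows that $\epsilon_2\le e^{-7L(R-2)}\sqrt q\le\bar k^{-3}\sqrt q$.

Let $F_*=F_{v_*}\cup F_{v_*'}$. By (A.4) with $j=1$, we have $\|H_{F_*}-H'_{F_*}\|\le\epsilon_2$ at all times. The two product laws of signs on $F_*$ with these fields are therefore within total variation distance $\sqrt q\,\epsilon_2\le\bar k^{-2}$. Averaging over $Z$ and letting $t\to\infty$ gives the same bound for the two posterior laws of $\sigma_{F_*}$.

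Finally, the $g_v$ are independent. Given $d_F$ and $\sigma_F$, the law of $d_{f_*}$ thus depends on $\sigma_F$ only through $\sigma_{F_*}$. By Step 1, this dependence is the same in both models. This proves (A.2). ∎

The next lemma accounts for the factor $p$.

**Lemma 4.** *Give each of $n_0$ items an independent uniform label in $\{1,\dots,h\}$. Independently, place the items by a uniform injection into a pool of size at least $n_0+p/2$. A procedure makes at most $B$ guesses of the form (item, label, position), and learns whether each is entirely correct. An item's label and position are disclosed once it has received $hp/4$ wrong guesses. Call an item found if it is correctly guessed or disclosed.*

*Then the expected number of items found is at most $8B/(hp)$. Given the transcript, an item not found occupies any specified position with probability at most $4/p$.*

*Proof.* Take an item not yet found. Condition on the transcript and on the labels and positions of all other items. Its own label and position are then uniform over at least $hp/2-hp/4$ pairs. Each pair has probability at most $4/(hp)$, and each position at most $4/p$. The expected number of items found by guessing is thus at most $4B/(hp)$, and at most $4B/(hp)$ items are disclosed. ∎

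A simpler construction gives the second bound of Theorem 1(i).

**Lemma 5.** *Every recovery algorithm has cost $\Omega(p\min(p,\kappa\bar k))$.*

*Proof.* Let $n_0=\lfloor\bar k/10^4\rfloor$ and $h=\lfloor\min(\kappa/36,\ p/(4n_0))\rfloor$. Besides coordinate $1$, fix coordinates $y_{ij}$ for $i\le n_0$ and $j\le h$, and let the rest be the pool. Draw labels $j_i$ and positions for variables $w_i$ as in Lemma 4. Define
$$M[x]=\sum_i\Big[(y_{ij_i}-w_i)^2+\sum_{j\ne j_i}y_{ij}^2+\frac1h\Big(\sum_jy_{ij}-\frac{[x]_1}{\sqrt{n_0}}\Big)^2\Big]+\|x_{\rm unused}\|^2.$$
Then $0\preceq M\preceq4I$. A unit null vector $\bar x$ has $[\bar x]_1=1/\sqrt3$, $\ y_{ij_i}=w_i=1/\sqrt{3n_0}$, and no other nonzero entries.

If $[x]_1=0$, the Cauchy–Schwarz inequality gives $\sum_iy_{ij_i}^2\le2hM[x]$. Hence $\|w\|^2\le(4h+2)M[x]$ and $\|x\|^2\le9hM[x]$. So $A=I-M/4$ has gap at least $1/(36h)$ and satisfies Assumption 1.

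Only entries between some $y_{ij}$ and the pool are random, and reading one is a guess in Lemma 4. Let $Z$ be the sum of the magnitudes of $\hat x$ on the $w$-coordinates. Since
$$|\hat x^\top\bar x|\le\sqrt{2/3}+Z/\sqrt{3n_0},$$
success requires $Z\ge0.14\sqrt{n_0}$. Apply the Cauchy–Schwarz inequality and Lemma 4 separately to the items found and not found. For an algorithm of cost $B$, this gives
$$\tfrac23\cdot0.14\sqrt{n_0}\le\mathbb EZ\le\sqrt{8B/(hp)}+2n_0/\sqrt p\le\sqrt{8B/(hp)}+0.02\sqrt{n_0}.$$
Therefore $B\ge n_0hp/2000$. ∎

**Proof of Theorem 1.** Put $X=\min(p/\bar k,\ \kappa/u^2)$, and let $C_1$ be a large absolute constant. If $X<e^{C_1L}$, then for sufficiently large $C$ part (i) follows from Lemma 5 and part (ii) is vacuous.

Assume now that $X\ge e^{C_1L}$. Decreasing $\kappa$ and increasing $u$ only shrinks the classes of inputs. We may thus assume that $\kappa/u^2=X$, still with $\kappa\ge600$ and $u\le1/2$. Since $u_0=e^{-O(L)}$, the parameters of (2.3) satisfy
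$$m\ge1000,\qquad1+m\bar k\le p/2,\qquad525/\kappa\le\alpha^2\le1,\qquad mq\ge X\bar k\,e^{-O(L)}.$$

In *experiment $0$*, draw all blocks independently from $P_{\theta^*}$ conditioned on the event in Lemma 2(d). *Experiment $j$* differs only in block $j$, which is drawn from $P_+$ conditioned on the event in Lemma 2(c).

We first check that these inputs are valid. In every experiment $0\preceq M\preceq5I$. Let $x$ be arbitrary in experiment $0$, and let $x^j\perp\psi$ in experiment $j$. Write $x'$ for $x$ without its first coordinate. Then (2.3) gives
$$\|x'\|^2\le35M[x],\qquad\alpha^2[x]_1^2\le70M[x],$$
and so $M[x]\ge\alpha^2\|x\|^2/105\ge5\|x\|^2/\kappa$. Hence $A\preceq(1-1/\kappa)I$ in experiment $0$, and $\lambda_2(A)\le1-1/\kappa$ in experiment $j$.

In experiment $j$, the matrix $M$ has the null vector with
$$x^j=\psi,\qquad[x]_1=\frac{\psi^\top z}{\alpha\sqrt m}\in[1.2u,\ 1.44u],$$
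and zeros elsewhere. It is $\bar k$-sparse, and after normalization its first entry lies in $[u,0.72]$. Assumption 1 therefore holds.

Consider an algorithm of cost $B\le pmq/80$. Say that it reads a site $f$ when it queries an entry between $w_f$ and a port of $f$. Apply Lemma 4 with $h=1$, conditionally on all the data. In experiment $0$, the expected number of sites read is at most $8B/p$. If $\pi_j$ is the probability in that experiment of reading more than $q$ sites of block $j$, then
$$\frac1m\sum_j\pi_j\le\frac{8B}{pmq}\le0.1.$$

Fix the placement, the other blocks and the random bits, and stop the algorithm just before it reads a $(q+1)$-st site of block $j$. This is a procedure covered by Lemma 3. The two conditionings add at most $0.02$ to the total variation distance. Thus every event $\mathcal S_j$ determined by the output and the placement satisfies
$$\Pr\nolimits_j(\mathcal S_j)\le\Pr\nolimits_0(\mathcal S_j)+\pi_j+0.04.\tag{A.5}$$

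For a test, let $\mathcal S_j$ be acceptance. Averaging (A.5) over $j$ gives $2/3\le1/3+0.14$, a contradiction.

For recovery, let $\mathcal S_j$ be the event $\|\hat x^j\|\ge0.18$. Success in experiment $j$ implies $\mathcal S_j$, because $[\bar x]_1\le0.72$. At most $30$ of these events occur at once. Averaging (A.5) gives $2/3\le30/m+0.14$, again a contradiction.

In both cases the cost exceeds $pmq/80\ge p\bar kXe^{-O(L)}$. Together with Lemma 5, this proves the theorem. ∎

## Appendix B: Proofs of the Upper Bounds

**Proof of Proposition 1.** Write $\rho=\rho(E,s)$, $\ \zeta=\ln(4/u)$ and $\epsilon_t=\lambda_1(\bar A)-A[x_t]$. For the analysis, if a $(K+1)$-st index is ever selected, perform Step 3 at once and stop. Then $\bar x$ and all $x_t,\xi_t$ are supported on one set of at most $s$ coordinates, on which $A$ has norm at most $1.01$.

Since $\xi_t$ is a projection of $r_t\perp x_{t-1}$ onto a space containing $x_{t-1}$,
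$$\xi_t\perp x_{t-1},\qquad\xi_t^\top Ax_{t-1}=\|\xi_t\|^2,\qquad\|\xi_t\|\le2.$$
Each selection raises $\|\xi_t\|^2$ by at least $\nu_t^2$. Expanding the Rayleigh quotient gives, also for an interrupted step,
$$\epsilon_{t-1}-\epsilon_t\ge\frac{\|\xi_t\|^2/2-4\|\xi_t\|^2/16}{1+\|\xi_t\|^2/16}\ge\frac{\|\xi_t\|^2}5.\tag{B.1}$$
Hence $\sum_t\|\xi_t\|^2\le11$, and $c_t=\prod_{j\le t}\|x_{j-1}+\xi_j/4\|\le2$.

Put $b_t=c_t\bar x^\top x_t$. After an uninterrupted step, $|\bar x^\top(r_t-\xi_t)|\le\nu_t\sqrt{\bar k}$. Also $\bar x^\top r_t\ge\epsilon_{t-1}\bar x^\top x_{t-1}-\rho$. Therefore
$$b_t\ge\Big(1+\frac{\epsilon_{t-1}}4\Big)b_{t-1}-\frac u{200}\Big(\frac1\kappa+\frac1{\sqrt{\kappa t}}\Big).$$
Let $\Pi_t=\prod_{j<t}(1+\epsilon_j/4)$. If the first $t$ steps are uninterrupted and $\epsilon_0,\dots,\epsilon_{t-1}>1/(10\kappa)$, then
$$\frac{b_t}{\Pi_t}\ge u-\frac u{200}\sum_{j\ge1}\Big(\frac1\kappa+\frac1{\sqrt{\kappa j}}\Big)\Big(1+\frac1{40\kappa}\Big)^{-j}\ge u-\frac{82u}{200}\ge\frac u2.$$
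Since $b_t\le2$ and $\ln(1+\epsilon_j/4)\ge\epsilon_j/8$, any such $t$ satisfies
$$\sum_{j<t}\epsilon_j\le8\zeta.\tag{B.2}$$

Now let $t\le T$ be the last step performed. The $\epsilon_j$ are nonincreasing and lie in $[-\rho,3]$. Summation by parts in (B.1), followed by (B.2), gives
$$\sum_{j\le t}j\|\xi_j\|^2\le5\sum_{j<t}(\epsilon_j+\rho)\le5\big(8\zeta+3+0.11\,T/\kappa\big)\le100\zeta.$$
The number of selections is at most $\sum_j\|\xi_j\|^2/\nu_j^2\le K$, so no interruption occurs. By (B.2) and the choice of $T$, we have $\epsilon_T\le1/(10\kappa)$. The eigengap then gives
$$1-(\bar x^\top x_T)^2\le\kappa(\epsilon_T+\rho)\le0.11.$$

Each projection equals $r_t$ on $F$ and a multiple of $x_{t-1}$ off $F$, so it takes $O(p)$ operations. The vector $Ax_t$ is a linear combination of $Ax_{t-1}$ and the selected columns. As $T\le K$, the cost bounds follow. ∎

**Proof of Proposition 2.** If $k>p$, read the whole matrix. Otherwise set $y_0=e_1$. Given $y_t$, draw $k$ independent indices $i$ with probabilities $[y_t]_i^2/\|y_t\|^2$. Let $\hat y_t$ be the average of the vectors $\|y_t\|^2e_i/[y_t]_i$, or zero if $y_t=0$. Put $y_{t+1}=A\hat y_t$, which requires at most $k$ columns.

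Given the past, $\hat y_t$ has mean $y_t$ and covariance at most $\|y_t\|^2I/k$. Hence $\mathbb E\|y_t\|^2\le(2p/k)^t$. The difference
$$[y_T]_1-[A^T]_{11}=\sum_{t<T}e_1^\top A^{T-t}(\hat y_t-y_t)$$
is a sum of martingale increments, so its variance is at most
$$\frac Tk\Big(\frac{2p}k\Big)^{T-1}\le\frac{u^4}{28}.$$
Under Assumption 1, $[A^T]_{11}\ge u^2$. If $0\preceq A\preceq(1-1/\kappa)I$, then $[A^T]_{11}\le u^2/3$. Accept when $[y_T]_1\ge2u^2/3$. By Chebyshev's inequality, the error probability is at most $9/28<1/3$. ∎
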